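\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,geometry,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{assMF}{Assumption (MF)}
\newtheorem*{assTD}{Assumption (TD)}
\newtheorem*{assAN}{Assumption (AN)}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\di}{\mathrm d}
\newcommand{\dw}{\mathbf d}
\newcommand{\de}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\trn}{\mathsf T}
\newcommand{\pa}{\parallel}
\newcommand{\ao}{\alpha^{\circ}}
\newcommand{\Ao}{A^{\circ}}
\newcommand{\fo}{f^{\circ}}
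\newcommand{\Lo}{\mathcal L^{\circ}}
\newcommand{\nn}[1]{\langle #1\rangle}

\begin{document}

\title[A critical horizon for displacement monotone Nash systems]{A critical horizon for translation-invariant displacement monotone Nash systems with analytic externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study closed-loop equilibria of $N$-player games with idiosyncratic noise and no terminal cost. The running cost is the sum of an externality $\Phi(m)$ and of a nonlinear translation-invariant interaction, which exerts no net force and is strongly displacement monotone modulo translations. In the mean field game, the barycentre of the population stays at rest. If $\Phi$ is analytic along translations, we prove that this prediction is correct on horizons $1\ll T\ll N^{1/3}$, and that in general it fails for $T=\tau N^{1/3}$ with $\tau>0$ small. On this scale the population keeps its shape but travels, according to a pressureless Euler system driven by the gradient of the value times the Fisher information of the equilibrium profile. Without analyticity we justify the mean field prediction up to a small multiple of $N^{1/5}$.

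The costs grow quadratically, and these results concern solutions of the Nash system on a region that the state leaves with probability exponentially small in a power of $N$, with polynomial bounds and with feedbacks within distance one of the Pontryagin field. We prove that such solutions exist and that they agree up to errors of the same small order. A linear-quadratic example on the whole space shows that the long-time and large-population limits need not commute.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the behaviour, when both $N$ and $T$ are large, of the Nash system
\begin{equation}\label{NS}
\begin{dcases}
-\de_t u^i-\Delta u^i+\frac12|D_iu^i|^2+\sum_{j\ne i}D_ju^j\cdot D_ju^i=F^i\\[-3pt]
u^i(T,\cdot)=0,
\end{dcases}
\qquad i\in\{1,\dots,N\},
\end{equation}
where $x=(x^1,\dots,x^N)\in(\R^d)^N$ and
\[
F^i(x)=\F(x^i,m_{x^{-i}})+\Phi(m_{x^{-i}}),\qquad m_{x^{-i}}=\frac1{N-1}\sum_{j\neq i}\delta_{x^j}.
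\]
The interaction $\F$ is invariant under translations of the whole population, and it is strongly displacement monotone in all the other directions. The term $\Phi$ is an \emph{externality}: it depends on the other players only. Precise assumptions are in Section~\ref{sec:main}.

System \eqref{NS} corresponds to the game in which player $i$ controls the drift $b^i$ in $\di X^i_t=b^i_t\,\di t+\sqrt2\,\di B^i_t$, with independent Brownian motions $B^i$, and pays
\[
\E\int_0^T\Bigl(\frac12|b^i_t|^2+F^i(X_t)\Bigr)\di t .
\]
The feedbacks $-D_iu^i$ form a closed-loop equilibrium. The model interaction is $\F(x,m)=\frac12|x-\int x'\,\di m(x')|^2$, familiar from flocking and systemic risk \cite{CFS}.

On a fixed horizon, the convergence of closed-loop equilibria to the mean field game (MFG) is well developed. It was obtained through the master equation in \cite{CDLL}, by compactness in \cite{Lacker}, and through direct estimates on the Nash system in \cite{CR,CJR}. The last two works include the displacement monotone regime of \cite{GMMZ}. The long-time behaviour of the limit problem is studied in \cite{CP,CM}, among many others. Less is known when the two limits are combined. For \emph{open-loop} equilibria under displacement monotonicity there are the turnpike estimates of Cohen and Zitridis \cite{CZ} and the ergodic convergence results of Tangpi and Zhang \cite{TZ}. For strategies with memory, Cardaliaguet and Rainer \cite{CarRai} showed that ergodic games can have limits which are not MFG equilibria.

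Our starting point is the work of Redaelli \cite{Red}. For linear-quadratic, strongly displacement monotone Nash systems, he proves estimates that are uniform in $N$ and $T$, and he deduces that the limits $N\to\infty$ and $T\to\infty$ commute. Strong monotonicity rules out any interaction that depends on relative positions only. We ask for how long the mean field description is valid for such interactions, and what replaces it afterwards.

In the MFG associated with \eqref{NS}, the externality has no effect on the strategies and the barycentre never moves. Open-loop equilibria of the $N$-player game do not depend on $\Phi$ either. For analytic $\Phi$, and in the class of solutions described below, we find that closed-loop equilibria start to respond to $\Phi$ at a macroscopic level when $T$ is of order $N^{1/3}$. If $T^3/N\to\mu$ and $\mu$ is small, the rescaled value $U$ and the rescaled mean feedback $P$ are functions of the barycentre $z$ and of the remaining fraction of time $s$, and they solve
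\begin{equation}\label{LIM}
\begin{dcases}
\de_sU+\mu\,P\cdot DU=\Gamma(z)\\
\de_sP+\mu\,(P\cdot D)P=\I\,DU\\
U(0,\cdot)=0,\quad P(0,\cdot)=0
\end{dcases}
\qquad\text{on }[0,1]\times\R^d .
\end{equation}
Here $\Gamma(z)$ is the cost of the stationary MFG equilibrium centred at $z$, and $\I$ is the Fisher information matrix of that equilibrium. To our knowledge, neither this time scale nor this limit has been identified before.

The exponent has a simple heuristic explanation. Translating the population by one unit changes the remaining cost of a player by an amount of order $T$. In closed loop the others follow a player who steps aside, at a rate of order $1/N$. Thus every player feels a force of order $T/N$. No restoring force or friction acts on the barycentre, so in time $T$ it moves by $T^3/N$.

We point out the restrictions of our results. The assumptions force $D_jF^i$ to be unbounded for $j\ne i$, so the data are outside the scope of the nonlinear estimates in \cite{CR,CJR}. We do not know whether \eqref{NS} is well posed on the whole space. We solve it on a large region of cohesive configurations, and our theorems apply to all solutions there that are \emph{tame} in the sense of Definition~\ref{def:tame}, whatever their lateral boundary values. For nonlinear data we only reach small values of $\mu$. We also leave open whether analyticity is necessary between the horizons $N^{1/5}$ and $N^{1/3}$.

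\section{Assumptions and outline of the main results}\label{sec:main}

We denote by $\dw_1,\dw_2$ the Wasserstein distances on $\mathcal P_2(\R^d)$, and by $m^c$ the translate of $m$ by $c\in\R^d$. For a multi-index $n\in\N^d$ we set $\de^n\Phi(m)=D^n_c\Phi(m^c)|_{c=0}$, and $\de\Phi$ is the vector of first derivatives. With $m_x=\frac1N\sum_j\delta_{x^j}$, let
\[
f(x)=\bigl(D_iF^i(x)\bigr)_{i},\qquad \fo(x)=\bigl(D_x\F(x^i,m_x)\bigr)_{i}.
\]

\begin{assMF}
There is $K\ge1$ such that $|\F(0,\delta_0)|+|\Phi(\delta_0)|\le K$ and, for all $x,x'\in\R^d$ and $m,m'\in\mathcal P_2(\R^d)$,
\begin{gather*}
|D_x\F(x,m)-D_x\F(x',m')|\le K\bigl(|x-x'|+\dw_1(m,m')\bigr),\\
|\F(x,m)-\F(x,m')|\le K\bigl(1+\dw_2(\delta_x,m)+\dw_2(\delta_x,m')\bigr)\dw_2(m,m').
\end{gather*}
For $|n|\le1$, the derivative $\de^n\Phi$ exists and
\begin{equation}\label{Phi}
|\de^n\Phi(m)-\de^n\Phi(m')|\le K^{|n|+1}\,n!\,\dw_2(m,m').
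\end{equation}
For each $N$, the functions $F^i$ and $\fo$ are smooth, and the derivatives of $\fo$ of positive order are bounded. No uniformity in $N$ is required in this last condition.
\end{assMF}

\begin{assTD}
For all $x,c,m$ one has $\F(x+c,m^c)=\F(x,m)$ and $\int D_x\F(\cdot,m)\,\di m=0$. There is $M>0$ such that
\[
\E\bigl[(D_x\F(\xi,m)-D_x\F(\xi',m'))\cdot(\xi-\xi')\bigr]\ge M\,\E\bigl|\xi-\xi'-\E[\xi-\xi']\bigr|^2
\]
for all square-integrable random vectors $\xi,\xi'$ with laws $m,m'$.
\end{assTD}

These two assumptions are in force throughout, except in Proposition~\ref{prop:LQ}. The next one is optional.

\begin{assAN}
Estimate \eqref{Phi} holds for all $n\in\N^d$.
\end{assAN}

We treat the two cases together by setting
\[
\gamma=\tfrac13\ \text{ if (AN) is assumed},\qquad \gamma=\tfrac15\ \text{ otherwise}.
\]

\begin{rmk}[Examples]
Besides the model interaction, one can take $\F(x,m)=\int w(x-x')\,\di m(x')$, with $w$ smooth, even, uniformly convex and with bounded derivatives of order at least two. Assumption (AN) holds for $\Phi(m)=\int\psi\,\di m$ and for $\Phi(m)=\psi(\int x\,\di m)$, if $D\psi$ has a bounded holomorphic extension to a strip around $\R^d$. No analyticity is asked of $\F$.
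\end{rmk}

\begin{rmk}[The mean field prediction]\label{rmk:mfg}
In an MFG equilibrium on $[0,T]$, the adjoint process vanishes at time $T$ and its drift is $-D_x\F$, which has zero mean. Hence the mean control vanishes and the barycentre is constant. We show in Section~\ref{sec:stat} that there is a unique centred probability measure $\bar m$ such that
\begin{equation}\label{erg}
\bar\lambda-\Delta V+\frac12|DV|^2=\F(\cdot,\bar m),\qquad \bar m=e^{-V}\di x,
\end{equation}
for some $\bar\lambda\in\R$ and some uniformly convex $V$ with bounded Hessian. Each translate $\bar m^z$ is a stationary MFG equilibrium. The coefficients in \eqref{LIM} are
\[
\Gamma(z)=\bar\lambda+\Phi(\bar m^z),\qquad \I=\int D^2V\,\di\bar m=\int DV\otimes DV\,\di\bar m>0 .
\]
\end{rmk}

Let $H=(\R^d)^N$ and $\eps=N^{-1/2}$. We write $z(x)=\frac1N\sum_jx^j$, and we split $x=x^\pa+x^\perp$ with $x^\pa=(z(x),\dots,z(x))$. This is an orthogonal decomposition $H=H^\pa\oplus H^\perp$. The spread of a configuration is measured by the translation-invariant weights
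\[
\vt_0(x)=1+\eps|x^\perp|,\qquad \vt_i(x)=\vt_0(x)+|x^i-z(x)|\quad(1\le i\le N).
\]
Given $L\ge1$ and $r_0\in(0,1)$, we set
\[
R=r_0N^{3\gamma/2},\qquad \Omega_\rho=\Bigl\{x\in H:\ \vt_0(x)\le\rho L,\ \max_i\vt_i(x)\le\rho R\Bigr\}.
\]
So the configurations in $\Omega_\rho$ have bounded empirical variance and no player extremely far from the others. Their barycentre is arbitrary.

Our reference feedback is the \emph{Pontryagin field} $\ao\colon[0,T]\times H\to H$, which solves
\begin{equation}\label{PS}
-\de_t\ao-\Delta\ao+(D\ao)\ao=\fo,\qquad\ao(T,\cdot)=0
\end{equation}
(see Lemma~\ref{lem:base}). With $f$ in place of $\fo$, this is the system for open-loop equilibria. It does not involve $\Phi$. Below, $\Lambda$ and $L_0$ are the constants of Lemma~\ref{lem:traj}, which depend only on $d,K,M$.

\begin{defn}\label{def:tame}
A \emph{tame solution} is a map $u=(u^i)_i$, continuous together with $Du$ on $[0,T]\times\Omega_\Lambda$, which vanishes at time $T$, solves \eqref{NS} classically for $t<T$ in the interior of $\Omega_\Lambda$, and satisfies
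\[
|D_iu^i-\alpha^{\circ,i}|\le1,\qquad|u^i|\le N^2(1+|z(x)|)\qquad\text{for all }i.
\]
Its \emph{equilibrium state} from $x$ is the solution of $\di X^i=-D_iu^i\,\di t+\sqrt2\,\di B^i$, $X_0=x$, stopped on reaching $\de\Omega_\Lambda$.
\end{defn}

A tame solution describes a game that ends early if the population disperses, with exit payments given by the lateral boundary values. Our first theorem says that tame solutions exist and that the exit payments are immaterial.

\begin{thm}\label{thm:A}
Assume (MF) and (TD), and let $L\ge L_0$. There are $r_0,\tau_0,c,C,N_0>0$, depending only on $d,K,M,L$, such that the following hold for $N\ge N_0$ and $1\le T\le\tau_0N^\gamma$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item There is a tame solution such that, on $[0,T]\times\Omega_\Lambda$,
\[
\Bigl(\frac1N\sum_i|D_iu^i-\alpha^{\circ,i}|^2\Bigr)^{1/2}\le C\,\frac{T^2}N,\qquad\sum_{j\ne i}|D_ju^i|^2\le C\,\frac{(T+\vt_i)^2}N .
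\]
\item Let $x\in\Omega_1$. For every tame solution, the equilibrium state from $x$ reaches $\de\Omega_\Lambda$ with probability at most $e^{-cN^{3\gamma}}$. For any two tame solutions, the values at $(0,x)$ differ by at most $(1+|z(x)|)e^{-cN^{3\gamma}}$. The same bound holds for the total variation distance between the laws of their equilibrium states.
\end{enumerate}
\end{thm}

The second theorem, which is our main result, identifies the joint limit. We say that a solution of \eqref{LIM} is \emph{analytic} if $P(s,\cdot)$ and $DU(s,\cdot)$ extend holomorphically to a fixed strip around $\R^d$, with a bound independent of $s$. For $\mu=0$ the solution is $U=s\Gamma$, $P=\frac12s^2\I D\Gamma$, and analyticity plays no role.

\begin{thm}\label{thm:B}
In the setting of Theorem~\ref{thm:A}, let $N\to\infty$ and $T=T_N\to\infty$, with $T\le\tau_0N^\gamma$ and $T^3/N\to\mu$. Note that $\mu>0$ can only occur under (AN); in that case \eqref{LIM} has a unique analytic solution $(U,P)$. Let $x_N\in\Omega_1$ satisfy $z(x_N)\to z_0$. Let $u_N$ be any tame solution, let $X^N$ be its equilibrium state from $x_N$, and define
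\[
\dot Z_s=-\mu P(1-s,Z_s),\qquad Z_0=z_0 .
\]
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item One has
\[
\frac1N\sum_i\Bigl|\frac{u^i_N(0,x_N)}T-U(1,z_0)\Bigr|\to0,
\]
and, in probability,
\[
\sup_{s\in[0,1]}\bigl|z(X^N_{sT})-Z_s\bigr|+\int_0^1\dw_2\bigl(m_{X^N_{sT}},\bar m^{Z_s}\bigr)\di s\to0 .
\]
\item If moreover $T/\log N\to\infty$ and $T/N^\gamma\to0$, then
\[
\E\bigl[z(X^N_T)\bigr]-z(x_N)=-\frac{T^3}{6N}\bigl(\I\,D\Gamma(z_0)+o(1)\bigr).
\]
\end{enumerate}
\end{thm}

For $\mu=0$, part (a) confirms the prediction of Remark~\ref{rmk:mfg}: the population settles at $\bar m^{z_0}$ and pays $\Gamma(z_0)$ per unit time. Part (b) shows that the rate $T^2/N$ in Theorem~\ref{thm:A} is optimal, and that the population drifts towards cheaper MFG equilibria. The exponent $\frac13$ is sharp in the following sense.

\begin{cor}\label{cor}
In Theorem~\ref{thm:B}, assume (AN) and $D\Gamma(z_0)\ne0$. Then $\sup_{t\le T}|z(X^N_t)-z_0|\to0$ in probability if and only if $T^3/N\to0$.
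\end{cor}

For linear-quadratic data one can work on the whole space and on all horizons. The following costs have the mean-field-like scaling of \cite{Red} and are displacement monotone. They show that the commutation of limits in \cite[Corollary~2.9]{Red} does not extend to data that are only displacement monotone.

\begin{prop}\label{prop:LQ}
Let $d=1$ and $F^i(x)=\frac12(x^i-z(x))^2+z(x)^2$. For $N$ large, \eqref{NS} has a quadratic solution $u_{N,T}$ on $[0,T]\times\R^N$ for every $T$, and
\[
\limsup_{T\to\infty}\Bigl|\frac{u^1_{N,T}(0,x)}T-1\Bigr|\le CN^{-2/3}\qquad\text{for all }x\in\R^N .
\]
On the other hand, if $x_N^1$ converges and $z(x_N)\to z_0$, then
\[
\lim_{T\to\infty}\lim_{N\to\infty}\frac{u^1_{N,T}(0,x_N)}T=1+z_0^2 .
\]
\end{prop}

Let us outline the proofs. As in \cite{CJR}, we regard the differentiated Nash system as a perturbation of the Pontryagin system. The linearised operator is exponentially stable on $H^\perp$ and neutral on $H^\pa$, and the nonlinear terms lose one derivative. Along $H^\perp$ the noise recovers that derivative at a cost independent of $T$. Along $H^\pa$ the noise is weak, and it only suffices up to $T\sim N^{1/5}$. Analyticity along translations, with a slowly shrinking radius, suffices up to $T\sim N^{1/3}$. This gives a solution up to an error of order $e^{-cR^2}$, caused by the localisation. A crude stability estimate, with constant $e^{CT^3}$, is then enough to remove the error and to compare all tame solutions. Finally, \eqref{LIM} is obtained by averaging over $H^\perp$.

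\begin{rmk}[On analyticity]
Freeze the coefficients in the linearisation of \eqref{LIM} and neglect the term containing $DP$. Plane waves $e^{\lambda s+\mathrm i\xi\cdot z}$ then satisfy $(\lambda+\mathrm i\mu P\cdot\xi)^2=-\mathrm i\mu\,\xi\cdot\I DU$, so they grow at a rate of order $|\xi|^{1/2}$. This formal computation suggests that finite smoothness is not enough at the critical scale. It is not used below. Analytic data play a similar role in boundary layer theory \cite{SC}.
\end{rmk}

\section{A priori bounds and tame solutions}\label{sec:bounds}

Throughout, $1\le T\le N^\gamma$ and $N$ is large. The constants $C,c>0$ depend only on $d,K,M,L$. In particular they do not depend on $r_0$ and $\tau_0$, although the lower bound on $N$ may. For matrices, $|\cdot|$ is the Frobenius norm, $|\cdot|_{\rm op}$ is the operator norm, and inequalities refer to quadratic forms. We denote by $\Pi_i$ and $\Pi^\perp$ the orthogonal projections of $H$ onto its $i$-th factor and onto $H^\perp$. The derivatives along $H^\perp$ and $H^\pa$ are $D_\perp$ and $D_\pa$. The generator of translations is $\de=\sum_jD_j$, so that $|D_\pa\psi|=\eps|\de\psi|$. Finally,
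\[
\mathcal L_\alpha=-\de_t-\Delta+\alpha\cdot D,\qquad\Lo=\mathcal L_{\ao},\qquad\phi^i=(I-\Pi_i)DF^i .
\]

By (TD), $\fo$ is translation invariant, takes values in $H^\perp$ and satisfies $D\fo\ge M\Pi^\perp$. By (MF), $|D\fo|_{\rm op}\le C$ and $|D_jf^{\circ,i}|\le C/N$ for $j\ne i$. Since $\dw_1(m_x,m_{x^{-i}})\le C\vt_i/N$, we also have
\begin{equation}\label{data}
|f^i-f^{\circ,i}|\le C\eps^2\vt_i,\qquad|\phi^i|\le C\eps\vt_i,\qquad\sum_j\phi^i_j=\de\Phi(m_{x^{-i}})-f^i .
\end{equation}
Under (AN), moreover, $|\de^n\phi^i|\le C\eps K^{|n|}n!$ for $n\ne0$.

\subsection{The Pontryagin field and its trajectories}

Set $\nu=\sqrt M$ and $\nu_t=\nu\tanh(\nu(T-t))$. Note that
\begin{equation}\label{decay}
\exp\Bigl(-\int_t^s\nu_r\,\di r\Bigr)=\frac{\cosh\nu(T-s)}{\cosh\nu(T-t)}\le2e^{-\nu(s-t)} .
\end{equation}

\begin{lem}\label{lem:base}
System \eqref{PS} has a unique smooth solution whose spatial derivatives of positive order are bounded. It is translation invariant, takes values in $H^\perp$, and vanishes on $H^\pa$. The matrix $\Ao=D\ao$ satisfies
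\[
\Ao\ge\nu_t\Pi^\perp,\qquad|\Ao|_{\rm op}\le C,\qquad|(I-\Pi_i)\Ao\Pi_i|+|\Pi_i\Ao(I-\Pi_i)|\le C\eps .
\]
In particular $|\alpha^{\circ,i}|\le C\vt_i$.
\end{lem}

\begin{proof}
We solve \eqref{PS} on $H^\perp$ and extend the solution by translation invariance. A unique solution exists on a time interval whose length depends only on the Lipschitz constants of the data \cite{Del}. Higher derivatives solve linear equations, so they stay bounded as long as $\Ao$ does. It is therefore enough to prove the estimates a priori.

We use the Riccati argument of \cite[Proposition~3.4]{Red} along trajectories. One has $\Lo\Ao+(\Ao)^2=D\fo$. Let $X$ be the diffusion with drift $-\ao$ started from $(t,x)$, and let $\dot\xi_s=-\Ao(s,X_s)\xi_s$ with $\xi_t\in H^\perp$. The process $\Ao\xi$ has drift $-D\fo\xi$. Hence
\[
\Ao(t,x)\xi_t\cdot\xi_t=\E\int_t^T\bigl(D\fo\xi\cdot\xi+|\dot\xi|^2\bigr)\di s\ge\E\int_t^T\bigl(\nu^2|\xi|^2+|\dot\xi|^2\bigr)\di s\ge\nu_t|\xi_t|^2,
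\]
where the last step is a minimisation over all paths starting at $\xi_t$. By \eqref{decay}, $|\xi_s|\le2e^{-\nu(s-t)}|\xi_t|$. The identity $\Ao(t,x)\xi_t=\E\int_t^TD\fo\xi\,\di s$ then bounds $|\Ao|_{\rm op}$.

The block $Y=(I-\Pi_i)\Ao\Pi_i$ solves
\[
\Lo Y+(I-\Pi_i)\Ao(I-\Pi_i)\,Y+Y\,\Pi_i\Ao\Pi_i=(I-\Pi_i)D\fo\Pi_i .
\]
The first coefficient is nonnegative, and $\Ao_{ii}\ge\nu_t(1-1/N)\ge\nu_t/2$. The right-hand side has norm at most $C\eps$. The Feynman--Kac formula and \eqref{decay} give $|Y|\le C\eps$. The other block is treated in the same way. Finally, on $H^\pa$ the components $\alpha^{\circ,i}$ coincide by symmetry, and their sum is zero.
\end{proof}

\begin{lem}\label{lem:traj}
There are $\Lambda,L_0\ge1$, depending only on $d,K,M$, with the following property. Let $L\ge L_0$, and let $\di X=-(\ao(s,X)+a_s)\di s+\sqrt2\,\di B$, $X_t=x$, where $a$ is adapted and $|a^i_s|\le1$ for all $i$. Then
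\begin{equation}\label{mom}
\bigl(\E\,\vt_i(X_s)^2\bigr)^{1/2}\le C\bigl(1+e^{-c(s-t)}\vt_i(x)\bigr),\qquad0\le i\le N .
\end{equation}
If $x\in\Omega_\rho$ with $\rho\ge1$, then $X$ stays in the interior of $\Omega_{\Lambda\rho}$ on $[t,T]$ with probability at least $1-e^{-cR^2}$.
\end{lem}

\begin{proof}
Write $\ao(s,X_s)=\bar A_sX_s^\perp$, where $\bar A_s$ is the average of $\Ao(s,\cdot)$ on the segment from $X_s^\pa$ to $X_s$. It obeys the bounds of Lemma~\ref{lem:base}. Let $\di O=-O\,\di s+\sqrt2\,\di B^\perp$, $O_t=0$. Then $Y=X^\perp-O$ solves
\[
\dot Y=-\bar AY+(I-\bar A)O-a^\perp .
\]
Therefore
\[
\frac{\di}{\di s}\,\eps|Y|\le-\nu_s\,\eps|Y|+C\vt_0(O),\qquad
\frac{\di}{\di s}|Y^i|\le-\frac{\nu_s}2|Y^i|+C\eps|Y|+C\vt_i(O).
\]
Integrating these inequalities in turn gives, for $0\le i\le N$ and with constants independent of $L$,
\[
\vt_i(X_s)\le C\Bigl(e^{-c(s-t)}\vt_i(x)+\vt_i(O_s)+\int_t^se^{-c(s-r)}\vt_i(O_r)\,\di r\Bigr).
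\]
This proves \eqref{mom}. It also shows that, for a suitable $\Lambda$, $X$ stays in the interior of $\Omega_{\Lambda\rho}$ whenever $O$ stays in $\Omega_1$. Now $O$ is the projection of $Nd$ independent Ornstein--Uhlenbeck processes. If $L_0$ is large, Gaussian tail bounds on unit time intervals show that $O$ leaves $\Omega_1$ with probability at most $CT(e^{-cN}+Ne^{-cR^2})$. Since $R^2=r_0^2N^{3\gamma}\le N$, the claim follows with a smaller $c$.
\end{proof}

\subsection{Linear estimates}

Let $S_{t,s}h(x)=\E h(X_s)$, where $X$ has drift $-\ao$ and $X_t=x$. This operator commutes with translations. For $h$ of linear growth, with values in any Euclidean space,
\begin{equation}\label{bis}
|DS_{t,s}h|\le\frac{(S_{t,s}|h|^2)^{1/2}}{\sqrt{s-t}},\qquad
|D_\perp S_{t,s}h|\le2e^{-\nu(s-t)/2}\,\frac{(S_{t,s}|h|^2)^{1/2}}{\sqrt{s-t}} .
\end{equation}
Indeed, let $J_r$ be the Jacobian of the flow. The Bismut--Elworthy--Li formula \cite{EL} gives
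\[
D_vS_{t,s}h=\E\Bigl[h(X_s)\,\frac{\sqrt2}{s-t}\int_{(t+s)/2}^sJ_rv\cdot\di B_r\Bigr].
\]
We have $|J_rv|\le|v|$ for all $v$, and $|J_rv|\le2e^{-\nu(r-t)}|v|$ for $v\in H^\perp$. The Cauchy--Schwarz inequality proves \eqref{bis} for scalar $h$, and one then sums the squares over the components.

Let $\varrho(t)=(2K)^{-1}e^{-(T-t)/T}$. For a translation-invariant weight $\vt$, define
\[
[h]_{n,\vt}=\sup_{t,x}\frac{\varrho(t)^{|n|}\,|\de^nh(t,x)|}{n!\,\vt(x)},\qquad
\|h\|_\vt=\begin{cases}\sum_{n\in\N^d}[h]_{n,\vt}&\text{if }\gamma=\frac13,\\ [h]_{0,\vt}&\text{if }\gamma=\frac15.\end{cases}
\]
We omit $\vt$ when $\vt\equiv1$. If $h$ and $\vt$ depend on a player $i$, the supremum in $[h]_{n,\vt}$ is also taken over $i$. By the Leibniz rule, $\|hh'\|_{\vt\vt'}\le\|h\|_\vt\|h'\|_{\vt'}$. The cost of a derivative along $H^\pa$ will be
\[
\kappa=T\eps\ \text{ if }\gamma=\tfrac13,\qquad\kappa=\sqrt T\ \text{ if }\gamma=\tfrac15 .
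\]

\begin{lem}\label{lem:lin}
Let $\mathcal A$ be $\Ao$ or $(\Ao)^\trn$, and let $\psi$ be the Feynman--Kac solution of $\Lo\psi+\mathcal A\psi=h$, $\psi(T,\cdot)=0$, with $h$ continuous.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item If $h$ takes values in $H^\perp$ and $\vt\in\{1,\sqrt T+\vt_i\}$, then $\psi$ takes values in $H^\perp$ and $\|\psi\|_\vt\le C\|h\|_\vt$.
\item If $h$ takes values in $H^\pa$ and $\vt\in\{1,\vt_i\}$, then $\psi$ takes values in $H^\pa$ and $\|\psi\|_{T+\vt}\le C\|h\|_\vt$.
\end{enumerate}
In both cases, $\|D_\perp\psi\|_\vt\le C\|h\|_\vt$ and $\|D_\pa\psi\|_\vt\le C\kappa\|h\|_\vt$.
\end{lem}

\begin{proof}
The matrix $\mathcal A$ vanishes on $H^\pa$ and has range in $H^\perp$. The equation commutes with $\de^n$, so we may estimate each $[\,\cdot\,]_{n,\vt}$ separately. In case (i) the Feynman--Kac propagator is bounded by $2e^{-\nu(s-t)}$, and in case (ii) it is the identity. The bounds on $\psi$ follow from \eqref{mom}.

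In both cases $\tilde h=h-\mathcal A\psi$ satisfies $[\tilde h]_{n,\vt}\le C[h]_{n,\vt}$, and $\psi(t)=\int_t^TS_{t,s}\tilde h(s)\,\di s$. Integrating \eqref{bis} gives the bound on $D_\perp\psi$, and the bound on $D_\pa\psi$ with $\kappa=\sqrt T$. If $\gamma=\frac13$, we use instead that $\varrho(t)=e^{-(s-t)/T}\varrho(s)$. For $n\ne0$ this yields
\[
[\psi]_{n,\vt}\le C\int_0^\infty e^{-|n|r/T}\di r\;[h]_{n,\vt}=\frac{CT}{|n|}[h]_{n,\vt}.
\]
Since $\varrho\ge(2eK)^{-1}$, we get $\|D_\pa\psi\|_\vt\le C\eps\sum_n|n|\,[\psi]_{n,\vt}\le CT\eps\|h\|_\vt$.
\end{proof}

\subsection{The differentiated system}

If $u$ solves \eqref{NS}, then $\alpha=(D_iu^i)_i$ and $\beta^i=Du^i-\Pi_i\alpha$ solve
\[
\mathcal L_\alpha\alpha=f-E,\qquad\mathcal L_\alpha\beta^i+(D\alpha)^\trn\beta^i=\phi^i+\Pi_iE,
\]
where
\begin{equation}\label{E}
E^i=\sum_{j\ne i}(D_i\alpha^j)^\trn\beta^i_j .
\end{equation}
We first solve a localised version of this system, without requiring that $(\alpha,\beta)$ come from a gradient. Let $\chi\colon H\to[0,1]$ be Lipschitz, invariant under translations and permutations, equal to $1$ on $\Omega_{2\Lambda^2}$ and to $0$ outside $\Omega_{3\Lambda^2}$. On its support,
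\begin{equation}\label{supp}
\max_i\vt_i\le CR,\qquad\eps^2\sum_{i\ge1}\vt_i^2\le4\vt_0^2\le C .
\end{equation}
With $\alpha=\ao+a$ and $E$ given by \eqref{E}, consider
\begin{equation}\label{cut}
\begin{dcases}
\Lo a+\Ao a=\chi\bigl(f-\fo-(Da)a-E\bigr)\\
\Lo\beta^i+(\Ao)^\trn\beta^i=\phi^i+\chi\bigl(\Pi_iE-(D\beta^i)a-(Da)^\trn\beta^i\bigr)\\
a(T,\cdot)=0,\quad\beta^i(T,\cdot)=0 .
\end{dcases}
\end{equation}
We denote the two right-hand sides by $h$ and $g^i$, and we measure them by
\[
\nn h=\frac{\|h\|}{T\eps},\qquad\nn g=\frac1\eps\Bigl(\|g^{i,\pa}\|_{\vt_i}+\|g^{i,\perp}\|_{\sqrt T+\vt_i}\Bigr).
\]
The relevant small parameters are
\[
\theta=T^{3/2}\eps+T^2\kappa\eps,\qquad\theta'=\eps(T+R)(1+\kappa).
\]
The term $T^2\kappa\eps$ equals $T^3/N$ if $\gamma=\frac13$, and $(T^5/N)^{1/2}$ if $\gamma=\frac15$. This is where the two exponents come from. For $T\le\tau_0N^\gamma$, both $\theta$ and $\theta'$ are as small as we wish if $r_0,\tau_0$ are small and $N$ is large.

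\begin{prop}\label{prop:fix}
If $\theta+\theta'\le c$, system \eqref{cut} has a classical solution, equivariant under permutations of the players, with $\nn h+\nn g\le C$. It satisfies
\begin{equation}\label{est}
\begin{gathered}
\|a^\perp\|+\|D_\perp a\|\le CT\eps\nn h,\qquad\|a^\pa\|\le CT^2\eps\nn h,\qquad\|D_\pa a\|\le C\kappa T\eps\nn h,\\
\|\beta^{i,\pa}\|_{T+\vt_i}+\|\beta^{i,\perp}\|_{\sqrt T+\vt_i}\le C\eps\nn g .
\end{gathered}
\end{equation}
\end{prop}

\begin{proof}
Take any continuous $(h,g)$ with finite norms, and let $(a,\beta)$ solve the linear equations with these sources. Then \eqref{est} holds by Lemma~\ref{lem:lin}. Let $(h',g')$ be the right-hand sides of \eqref{cut} computed from $(a,\beta)$. We estimate them term by term.

\emph{The data.} By \eqref{data} and \eqref{supp}, $\nn{\chi(f-\fo)}\le C$ and $\nn\phi\le C$. Here we use that $f-\fo$ is translation invariant and that $K\varrho\le\frac12$.

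\emph{The transport terms.} Let $\psi$ be one of $a^\pa,a^\perp,\beta^{i,\pa},\beta^{i,\perp}$, with source $\hat h$ and corresponding weight $\vt$. The vector $(D\psi)a=(D_\perp\psi)a^\perp+(D_\pa\psi)a^\pa$ lies in the same subspace as $\psi$. By Lemma~\ref{lem:lin},
\begin{equation}\label{transp}
\|(D\psi)a\|_\vt\le C(T\eps+\kappa T^2\eps)\nn h\|\hat h\|_\vt\le C\theta\nn h\|\hat h\|_\vt .
\end{equation}

\emph{The term $(Da)^\trn\beta^i$.} Its components in $H^\pa$ and $H^\perp$ are $(D_\pa a)^\trn\beta^i$ and $(D_\perp a)^\trn\beta^i$. We have $T+\vt_i\le2T\vt_i$ and $T+\vt_i\le\sqrt T(\sqrt T+\vt_i)$. Hence
\begin{equation}\label{stretch}
\|(D_\pa a)^\trn\beta^i\|_{\vt_i}\le C\kappa T^2\eps^2\nn h\nn g,\qquad
\|(D_\perp a)^\trn\beta^i\|_{\sqrt T+\vt_i}\le CT^{3/2}\eps^2\nn h\nn g .
\end{equation}
So this term contributes at most $C\theta\nn h\nn g$ to $\nn{g'}$.

\emph{The term $E$ in the first equation.} Split $E=E_1+E_2$ according to $D\alpha=\Ao+Da$. Lemma~\ref{lem:base} gives $|E_1^i|\le C\eps|\beta^i|$, and clearly $|E_2^i|\le|D_ia|\,|\beta^i|$. The same bounds hold for each term produced by applying $\de^n$. Summing the squares over $i$ and using \eqref{supp}, we obtain
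\[
\|\chi E_1\|\le CT\eps\nn g,\qquad\|\chi E_2\|\le C\eps(T+R)\nn g\,\|Da\|\le C\theta'\,T\eps\nn h\nn g .
\]

\emph{The term $\Pi_iE$.} Since $\sqrt T(1+\kappa)T\eps\le\theta$, the same pointwise bounds give
\begin{equation}\label{Ei}
\|E^i\|_{\sqrt T+\vt_i}\le C\theta\eps\,(1+\nn h)\nn g .
\end{equation}
This controls the component in $H^\perp$. The component in $H^\pa$ has length $\eps|E^i|$, and $\eps(\sqrt T+\vt_i)\le2\vt_i$.

Altogether,
\[
h'=\chi(f-\fo)-\chi E_1+\mathcal R_1(h,g),\qquad g'=\phi+\mathcal R_2(h,g).
\]
The map $g\mapsto\chi E_1$ is linear, with norm at most some $C_1\ge1$. The remainders $\mathcal R_1,\mathcal R_2$ are sums of linear and bilinear maps of norm at most $C(\theta+\theta')$. In the norm $\nn h+2C_1\nn g$, the map $(h,g)\mapsto(h',g')$ is therefore a contraction of a ball of fixed radius, once $\theta+\theta'$ is small. Its fixed point is unique in that ball, hence equivariant.

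The sources are locally bounded, so $Da$ and $D\beta^i$ are locally H\"older continuous by interior parabolic estimates. Then the sources are locally H\"older continuous too, and the solution is classical for $t<T$.
\end{proof}

\subsection{Existence and comparison of tame solutions}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We fix $r_0$ and a first bound on $\tau_0$ so that Proposition~\ref{prop:fix} applies. We have $T^3\le\tau_0^3r_0^{-2}R^2$, and $R$ grows like a power of $N$. After reducing $\tau_0$ and increasing $N_0$, we may therefore use
\begin{equation}\label{absorb}
N^Ce^{CT^3}e^{-cR^2}\le e^{-cR^2/2}
\end{equation}
for each of the finitely many pairs $C,c$ that occur below.

\emph{Step 1: an almost exact solution.} Let $\alpha=\ao+a$. By \eqref{est}, $|D\alpha|_{\rm op}\le C$ and
\begin{equation}\label{ai}
\eps|a|\le CT^2/N,\qquad|a^i|\le|a^\perp|+\eps|a^\pa|\le\tfrac12 .
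\end{equation}
Thus Lemma~\ref{lem:traj} applies to the diffusion $X$ with drift $-\alpha$ started from $(t,x)$. Define
\begin{equation}\label{tu}
\tilde u^i(t,x)=\E\int_t^T\Bigl(F^i+\frac12|\alpha^i|^2\Bigr)(s,X_s)\,\di s .
\end{equation}
It is a classical solution of $\mathcal L_\alpha\tilde u^i=F^i+\frac12|\alpha^i|^2$, and $|\tilde u^i|\le CT(T+|z(x)|+\vt_i^2)$. If $J$ is the Jacobian of the flow, then $|J_s|_{\rm op}\le e^{CT}$ and
\[
D\tilde u^i(t,x)=\E\int_t^TJ_s^\trn\bigl(DF^i+(D\alpha)^\trn\Pi_i\alpha\bigr)(s,X_s)\,\di s .
\]
On the other hand, \eqref{PS} and \eqref{cut} show that $\pi^i=\Pi_i\alpha+\beta^i$ solves
\[
\mathcal L_\alpha\pi^i+(D\alpha)^\trn\pi^i=DF^i+(D\alpha)^\trn\Pi_i\alpha+(1-\chi)e^i,
\]
where
\[
e^i=\Pi_i\bigl(\fo-f+(Da)a\bigr)+(D\beta^i)a+(Da)^\trn\beta^i,\qquad|e^i|\le C\vt_i .
\]
It\^o's formula gives $\pi^i-D\tilde u^i=\E\int_t^TJ_s^\trn(1-\chi)e^i\,\di s$. If $x\in\Omega_{2\Lambda}$, the integrand vanishes identically with probability at least $1-e^{-cR^2}$. By the Cauchy--Schwarz inequality, \eqref{mom} and \eqref{absorb},
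\begin{equation}\label{cons}
|D\tilde u^i-\Pi_i\alpha-\beta^i|\le e^{-cR^2}\qquad\text{on }[0,T]\times\Omega_{2\Lambda}.
\end{equation}

We also need the diagonal block $\beta^i_i$ to be small. Apply $\Pi_i$ to the second equation of \eqref{cut}. Since $\Pi_i(D\alpha)^\trn\beta^i$ has $i$-th component $(D_i\alpha^i)^\trn\beta^i_i+E^i$, we get
\[
\mathcal L_\alpha\beta^i_i+(D_i\alpha^i)^\trn\beta^i_i=(1-\chi)\Bigl((D\beta^i)a+(Da)^\trn\beta^i-\Pi_iE\Bigr)_i .
\]
The same argument yields $|\beta^i_i|\le e^{-cR^2}$ on $[0,T]\times\Omega_{2\Lambda}$. Hence $\tilde\alpha=(D_i\tilde u^i)_i$ satisfies
\begin{equation}\label{cons2}
|\tilde\alpha-\alpha|\le e^{-cR^2}\qquad\text{on }[0,T]\times\Omega_{2\Lambda}.
\end{equation}
The residual of $\tilde u$ in \eqref{NS}, that is, the left-hand side minus $F^i$, is
\[
r^i=(\tilde\alpha-\alpha)\cdot D\tilde u^i-\tfrac12\bigl(|\tilde\alpha^i|^2-|\alpha^i|^2\bigr).
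\]
So $|r|\le e^{-cR^2}$ on the same set. There we also have, by \eqref{est} and \eqref{supp},
\begin{equation}\label{coef}
|\tilde\alpha-\ao|\le CT,\qquad\sum_i\sum_{j\ne i}|D_j\tilde u^i|^2\le CT^2 .
\end{equation}

\emph{Step 2: correction.} The function $\tilde u+w$ solves \eqref{NS} wherever $\Lo w=-r-\mathcal N(Dw)$, with
\[
\mathcal N^i(Dw)=(\tilde\alpha-\ao)\cdot Dw^i+\sum_{j\ne i}D_j\tilde u^i\cdot D_jw^j+\sum_jD_jw^j\cdot D_jw^i-\frac12|D_iw^i|^2 .
\]
By \eqref{coef}, on $\Omega_{2\Lambda}$ the map $\mathcal N$ is $CT$-Lipschitz from $\{|Dw|\le1\}$ to $\R^N$. Let $\chi'$ be a Lipschitz cut-off, equal to $1$ on $\Omega_\Lambda$ and to $0$ outside $\Omega_{2\Lambda}$. We solve
\[
\Lo w=-\chi'\bigl(r+\mathcal N(Dw)\bigr),\qquad w(T,\cdot)=0,
\]
on the whole space. By \eqref{bis}, in the norm $\sup_{t,x}e^{-\lambda(T-t)}|\cdot|$ the map from the source to $Dw$ has norm at most $C\lambda^{-1/2}$. Choose $\lambda$ to be a large multiple of $T^2$. The map from the old source to the new one is then a contraction of the ball of radius $2\sup|\chi'r|$. On that ball,
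\[
|w|+|Dw|\le Ce^{\lambda T}\sup|\chi'r|\le e^{-cR^2}
\]
by \eqref{absorb}; in particular $|Dw|\le1$. As before, the fixed point is a classical solution. Then $u_*=\tilde u+w$ is tame, and (a) follows from \eqref{est}, \eqref{ai}, \eqref{cons} and \eqref{cons2}.

\emph{Step 3: comparison.} We adapt the energy estimate along equilibrium trajectories of \cite{CDLL}. Let $u$ be tame, and now set $\hat\alpha=(D_iu^i)_i$ and $w=u-u_*$. Then
\[
\mathcal L_{\hat\alpha}w^i=-\sum_{j\ne i}D_ju_*^i\cdot D_jw^j+\frac12|D_iw^i|^2 .
\]
Since $|D_iw^i|\le2$, \eqref{coef} gives $|\mathcal L_{\hat\alpha}w|\le CT|Dw|$. Let $X$ be the equilibrium state of $u$ from $x\in\Omega_1$, and let $\zeta$ be the minimum of $T$ and its exit time. Lemma~\ref{lem:traj} bounds the exit probability by $e^{-cR^2}$. The drift of $|w|^2(t,X_t)$ is at least $|Dw|^2-CT^2|w|^2$. By It\^o's formula and localisation,
\[
|w(0,x)|^2+\E\int_0^\zeta|Dw|^2\di t\le e^{CT^3}\,\E\bigl[|w(\zeta,X_\zeta)|^2\mathbf 1_{\zeta<T}\bigr].
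\]
We have $|w|\le2N^{5/2}(1+|z(x)|)$, and the drift of $z(X)$ is bounded by $1$. By the Cauchy--Schwarz inequality and \eqref{absorb}, the right-hand side is at most $(1+|z(x)|)^2e^{-cR^2}$. This compares the values.

Together with \eqref{cons2} and Step 2, the same estimate bounds $\E\int_0^\zeta|\hat\alpha-\alpha|^2\di t$. By Girsanov's theorem and Pinsker's inequality, the law of $X$ is within total variation distance $(1+|z(x)|)e^{-cR^2}$ of the law of the stopped diffusion with drift $-\alpha$. This proves (b).
\end{proof}

\section{Large-population limits}\label{sec:lim}

\subsection{The stationary equilibrium and averaging}\label{sec:stat}

We first construct a solution of \eqref{erg}. Each $\F(\cdot,m)$ is $M$-convex. To see this, use the bound $D_if^{\circ,i}\ge M(1-1/N)$ and let $N\to\infty$ with $x^i$ fixed and $m_x\to m$.

Let $e^{-V_m/2}$ be the normalised ground state of $-2\Delta+\F(\cdot,m)$. Then $V_m$ solves the Hamilton--Jacobi equation in \eqref{erg}, with $m$ in place of $\bar m$. It is classical that $\sqrt M\,I\le D^2V_m\le\sqrt K\,I$. The lower bound is due to Brascamp and Lieb \cite{BL}, and the upper bound is the semiconcavity estimate for the associated control problem. Differentiating the equation gives
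\begin{equation}\label{dV}
-\Delta DV_m+D^2V_m\,DV_m=D_x\F(\cdot,m),
\end{equation}
whence $\int D_x\F(\cdot,m)\,e^{-V_m}\di x=0$.

Consider the set of centred measures with second moment at most $d/\sqrt M$. It is convex and compact for $\dw_1$. The map sending $m$ to the centred translate of $e^{-V_m}\di x$ preserves this set. It is continuous, by the bounds above and the uniqueness of the ground state. Schauder's theorem gives $\bar m$ such that $e^{-V_{\bar m}}\di x=\bar m^c$ for some $c$. Then
\[
\int D_x\F(x+c,\bar m)\,\di\bar m(x)=0=\int D_x\F(x,\bar m)\,\di\bar m(x),
\]
and strict convexity forces $c=0$. This proves existence. An integration by parts gives $\bar\lambda=\int\bigl(\frac12|DV|^2+\F(\cdot,\bar m)\bigr)\di\bar m$.

Let $\bar X^i$ be independent stationary solutions of $\di\bar X^i=-DV(\bar X^i)\di s+\sqrt2\,\di B^i$, and let $\bar Y=(DV(\bar X^i))_i$. The next lemma holds for any solution of \eqref{erg}. It identifies $\bar m$ as a limit of empirical measures, and so it also proves uniqueness.

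\begin{lem}\label{lem:avg}
There is a sequence $\omega_N\to0$ such that the diffusion $X$ with drift $-\ao$ started from $(t,x)$ satisfies
\[
\E\int_t^T\Bigl(\eps^2|X^\perp-\bar X|^2+\eps^2|\ao(s,X)-\bar Y|^2+\Bigl|\frac1N\sum_i\Ao_{ii}(s,X)-\I\Bigr|^2\Bigr)\di s\le C\vt_0(x)^2+\omega_NT .
\]
\end{lem}

\begin{proof}
Set $\xi=(X-\bar X)^\perp$ and $\eta=\ao(s,X)-\bar Y$. By \eqref{PS} and \eqref{dV},
\[
\di\xi=-\eta^\perp\di s,\qquad
\di\eta=-\bigl(\fo(X)-\fo(\bar X)+r\bigr)\di s+\sqrt2\,\Theta\,\di B,
\]
where
\[
\Theta=\Ao-\operatorname{diag}\bigl(D^2V(\bar X^i)\bigr),\qquad r^i=D_x\F(\bar X^i,m_{\bar X})-D_x\F(\bar X^i,\bar m).
\]
The law of large numbers gives $\E|r|^2=o(N)$. By \eqref{mom}, $\E(|\xi|^2+|\eta|^2)\le CN\vt_0(x)^2$ at all times. It\^o's formula for $\xi\cdot\eta$ and the bound $D\fo\ge M\Pi^\perp$ yield
\[
\E\int_t^T\Bigl(|\eta^\perp|^2+\frac M2|\xi|^2\Bigr)\di s\le CN\vt_0(x)^2+o(N)T .
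\]
The vectors $\bar X^i$ are independent and centred, and so are the vectors $\bar Y^i$. Hence $\E(|\bar X^\pa|^2+|\eta^\pa|^2)\le C$, and the first two terms are estimated. It\^o's formula for $|\eta|^2$ now gives
\[
\E\int_t^T|\Theta|^2\di s\le CN\vt_0(x)^2+o(N)T .
\]
The third term follows from the law of large numbers for $D^2V(\bar X^i)$.
\end{proof}

\subsection{The effective equations}

Let $(a,\beta)$ be given by Proposition~\ref{prop:fix}. We describe its components in $H^\pa$ by the $\R^d$-valued functions
\[
p=\frac1N\sum_ja^j,\qquad q^i=\sum_j\beta^i_j .
\]
The bound $\nn h+\nn g\le C$ gives $\|\Lo p\|\le CT/N$ and $\|\Lo q^i\|_{\vt_i}\le C$.

\begin{lem}\label{lem:slow}
On $[0,T]\times H$,
\begin{align}
\frac NT\Lo p&=\chi\Bigl(\frac1{NT}\sum_i(\Ao_{ii})^\trn q^i-\frac NT(p\cdot\de)p\Bigr)+O(T^{-1/2}),\label{eqp}\\
\Lo q^i&=\de\Phi(m_{x^{-i}})-f^i-\chi\bigl((p\cdot\de)q^i+(\de p)^\trn q^i\bigr)+O(T^{-1/2}\vt_i).\label{eqq}
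\end{align}
The terms that contain $\de p$ or $\de q^i$ are $O(\theta)$ in \eqref{eqp} and $O(\theta\vt_i)$ in \eqref{eqq}. Moreover,
\begin{equation}\label{osc}
\frac NT\bigl|p(t,x)-p(t,x^\pa)\bigr|\le C(\vt_0+\log N),\qquad\bigl|q^i(t,x)-q^i(t,x^\pa)\bigr|\le C(\vt_i+\log N).
\end{equation}
Under (AN), \eqref{osc} also holds for $\de p$ and $\de q^i$.
\end{lem}

\begin{proof}
We use repeatedly that $|Da|+|a^\perp|\le C(1+\kappa)T\eps\le CT^{-1/2}$.

Average the components of the first equation of \eqref{cut}. The term $\Ao a$ drops out. On the support of $\chi$, the mean of $f-\fo$ is $O(1/N)$. Next, $(Dp)a=(p\cdot\de)p+(D_\perp p)a^\perp$, and $|D_\perp p|\le CT/N$. The mean of $E_2$ is at most
\[
\frac1N\Bigl(\sum_i|\beta^i|^2\Bigr)^{1/2}|Da|\le C\,\frac TN\,|Da| .
\]
The contribution of $\beta^{i,\perp}$ to the mean of $E_1$ is $O(\sqrt T/N)$. Finally, every component of $\beta^{i,\pa}$ equals $q^i/N$, and $\sum_{j\ne i}\Ao_{ji}=-\Ao_{ii}$ because $\sum_j\alpha^{\circ,j}=0$. So $\beta^{i,\pa}$ contributes $-N^{-1}(\Ao_{ii})^\trn q^i$ to $E_1^i$. This proves \eqref{eqp}.

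Now sum the components of the second equation of \eqref{cut}, and use \eqref{data}. The terms not displayed in \eqref{eqq} are $\chi$ times
\[
E^i-(D_\perp q^i)a^\perp-(\de a^\perp)^\trn\beta^{i,\perp}.
\]
By \eqref{Ei}, Lemma~\ref{lem:lin} and \eqref{est}, these three terms are bounded by
\[
C\eps(\sqrt T+\vt_i),\qquad CT\eps\,\vt_i,\qquad C\kappa T\eps(\sqrt T+\vt_i),
\]
respectively. Each of these is $O(T^{-1/2}\vt_i)$. The bounds involving $\theta$ follow as in \eqref{transp} and \eqref{stretch}.

For \eqref{osc}, let $\psi(t)=\int_t^TS_{t,s}\hat h(s)\,\di s$ with $|\hat h|\le\vt_i$, where $0\le i\le N$. Split the integral at $s-t=\ell$, a large multiple of $\log(N\vt_i(x))$. By \eqref{mom}, the first part is at most $C(\ell+\vt_i(x))$, both at $x$ and at $x^\pa$. For the second part, integrate \eqref{bis} along the segment from $x^\pa$ to $x$, whose length is at most $\sqrt N\vt_i(x)$. The resulting difference is at most $Ce^{-\nu\ell/2}\sqrt N\vt_i(x)^2\le C$. Hence $|\psi(t,x)-\psi(t,x^\pa)|\le C(\vt_i+\log N)$. We apply this to $\frac NTp$ and $q^i$ and, under (AN), to their derivatives $\de$.
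\end{proof}

For $s\in[0,1]$ and $z\in\R^d$, put $\mathbf z=(z,\dots,z)$ and
\[
P_N(s,z)=\frac N{T^2}\,p\bigl((1-s)T,\mathbf z\bigr),\qquad Q_N(s,z)=\frac1T\,q^i\bigl((1-s)T,\mathbf z\bigr).
\]
By symmetry $Q_N$ does not depend on $i$. Both functions are bounded uniformly in $N$.

\begin{prop}\label{prop:conv}
Let $T\le\tau_0N^\gamma$, $T/\log N\to\infty$ and $T^3/N\to\mu$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item If $T/N^\gamma\to0$, then $P_N\to\frac12s^2\I D\Gamma$ uniformly.
\item If $\mu>0$, then \eqref{LIM} has a unique analytic solution $(U,P)$. The functions $P_N$ are Lipschitz in $z$, uniformly in $N$, and $P_N\to P$ locally uniformly.
\end{enumerate}
\end{prop}

\begin{proof}
We integrate \eqref{eqp} and \eqref{eqq} along the diffusion $X$ with drift $-\ao$ started from $((1-s)T,\mathbf z)$. All the errors below are uniform in $(s,z)$. Along $X$, the weights $\vt_i$ are bounded in $L^2$, and $\chi=1$ with probability tending to $1$. The barycentre is a Brownian motion that moves by $O(\sqrt{T/N})$.

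By \eqref{PS}, the expected integral of $f^{\circ,i}$ equals $\alpha^{\circ,i}((1-s)T,\mathbf z)=0$. So that of $f^i$ is $O(T/N)$. By Lemma~\ref{lem:avg} and \eqref{Phi}, in time average we may replace $\de\Phi(m_{X^{-i}})$ by $\de\Phi(\bar m^z)=D\Gamma(z)$, and $\frac1N\sum_i(\Ao_{ii})^\trn$ by $\I$. By \eqref{osc}, we may replace $\frac N{T^2}p$ and $\frac1Tq^i$ by $P_N$ and $Q_N$ evaluated at the barycentre, with an error $O(\log N/T)$ in $L^2$.

In case (i), $\theta\to0$ and the nonlinear terms are negligible. Then \eqref{eqq} gives $Q_N\to sD\Gamma$ uniformly. Since $D\Gamma$ is Lipschitz, \eqref{eqp} gives the claim.

In case (ii), (AN) holds, and \eqref{est} gives
\[
|D^nP_N|+|D^nQ_N|\le C(2eK)^{|n|}\,n! .
\]
The replacement above is now valid for first derivatives as well, and the motion of the barycentre can be neglected. We obtain
\begin{align*}
Q_N(s,z)&=\int_0^s\Bigl(D\Gamma-\mu(P_N\cdot D)Q_N-\mu(DP_N)^\trn Q_N\Bigr)(s',z)\,\di s'+o(1),\\
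P_N(s,z)&=\int_0^s\Bigl(\I Q_N-\mu(P_N\cdot D)P_N\Bigr)(s',z)\,\di s'+o(1).
\end{align*}
So $(P_N,Q_N)$ is asymptotically equicontinuous in $s$, and it is bounded in a fixed complex strip in $z$. Along subsequences it converges locally uniformly, together with its $z$-derivatives. Any limit $(P,Q)$ solves these integral equations without the error terms.

Uniqueness follows by the usual Cauchy--Kovalevskaya argument \cite{Nis}. Let $\delta_\rho(s)$ be the supremum, on the strip of width $\rho$, of the difference of two bounded holomorphic solutions. For $\rho<\rho'\le\rho_0$, with $\rho_0$ small and fixed, Cauchy's estimates give
\[
\delta_\rho(s)\le\frac C{\rho'-\rho}\int_0^s\delta_{\rho'}(s')\,\di s' .
\]
Iterating $k$ times with steps $\rho_0/2k$, we get $\delta_{\rho_0/2}(s)\le C(Cks)^k/k!$. This tends to zero for $s$ in an interval of fixed length. By analytic continuation the solutions agree there on the full strip, and we repeat the argument.

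Finally, define $U$ by the transport equation in \eqref{LIM}. Then $DU$ and $Q$ solve the same linear equation along the characteristics of $\mu P$, so $DU=Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By Steps 2 and 3 in the proof of Theorem~\ref{thm:A}, we may replace $u_N$ by $\tilde u$, and $X^N$ by the unstopped diffusion $X$ with drift $-\alpha$. The errors are smaller than any negative power of $N$. This is also true for $\E[z(X_T^N)]$, because the drift of the barycentre is bounded by $1$.

The barycentre solves
\[
\di z(X_t)=-p(t,X_t)\,\di t+\sqrt{2/N}\,\di\bar B_t
\]
for a Brownian motion $\bar B$. If $\mu=0$, the bound $|p|\le CT^2/N$ shows that $z(X_{sT})\to z_0$, uniformly in $s$, in $L^1$. In general, \eqref{osc} and \eqref{mom} give
\begin{equation}\label{bary}
z(X_{sT})=z(x_N)-\frac{T^3}N\Bigl(\int_0^sP_N\bigl(1-s',z(X_{s'T})\bigr)\di s'+O\Bigl(\frac{\log N}T\Bigr)\Bigr)+\sqrt{\frac2N}\,\bar B_{sT},
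\end{equation}
with an error that is uniform in $s$, in $L^1$. If $\mu>0$, Proposition~\ref{prop:conv}(ii) and Gr\"onwall's lemma show that $z(X_{sT})\to Z_s$ in the same sense. Under the assumptions of (b), we take expectations in \eqref{bary} at $s=1$. Part (b) then follows from Proposition~\ref{prop:conv}(i), since $\int_0^1\frac12(1-s)^2\di s=\frac16$.

Let $X^\circ$ be driven by the same noise, with drift $-\ao$. By \eqref{decay} and \eqref{est},
\[
|(X-X^\circ)^\perp|\le C\sup|a^\perp|\le CT\eps .
\]
Together with Lemma~\ref{lem:avg} and \eqref{ai}, this gives
\begin{equation}\label{final}
\frac1T\,\E\int_0^T\eps^2\bigl(|X^\perp-\bar X|^2+|\alpha(t,X)-\bar Y|^2\bigr)\di t\to0 .
\end{equation}
Since $\E\,\dw_2(m_{\bar X},\bar m)^2\to0$, the convergence of the empirical measures follows.

It remains to treat the values. Average \eqref{tu} over $i$. By (MF), $\Phi$ is Lipschitz, and $\F$ is locally Lipschitz with a constant of linear growth. So \eqref{final} and the formula for $\bar\lambda$ give
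\[
\frac1{NT}\sum_i\tilde u^i(0,x_N)\to\int_0^1\bigl(\bar\lambda+\Phi(\bar m^{Z_s})\bigr)\di s=U(1,z_0).
\]
The last equality is the first equation of \eqref{LIM}, integrated along $Z$. The same limit holds at the points $x_N^\pa$, where all the $\tilde u^i$ coincide by symmetry. Now integrate \eqref{cons} from $x_N^\pa$ to $x_N$. Only $\Pi_i\alpha$ and $\beta^{i,\perp}$ contribute, and we find
\[
|\tilde u^i(0,x_N)-\tilde u^i(0,x_N^\pa)|\le C\bigl(\vt_i^2+\sqrt T\,\vt_0\bigr)(x_N).
\]
The mean over $i$ of the right-hand side is $O(\sqrt T)=o(T)$. This completes the proof of (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\mu=0$, then $Z\equiv z_0$. Let $\mu>0$. The integral form of \eqref{LIM} gives
\[
P(s,z_0)=\tfrac12s^2\,\I D\Gamma(z_0)+O(s^3)\qquad\text{as }s\to0 .
\]
Since $\I>0$, the function $P(\cdot,z_0)$ does not vanish identically. So $Z$ is not constant, and we conclude by Theorem~\ref{thm:B}(a).
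\end{proof}

\subsection{The linear-quadratic example}

\begin{proof}[Proof of Proposition~\ref{prop:LQ}]
Write $z=z(x)$ and $y^i=x^i-z$. We look for a solution of the form
\[
u^i=\tfrac12a\,(y^i)^2+b\,y^iz+\tfrac12e\,z^2+k,
\]
whose coefficients are functions of $\sigma=T-t$ that vanish at $\sigma=0$. With $q=(e-b)/N$, substitution in \eqref{NS} gives
\begin{align*}
a'&=1-a^2+(a-b)^2/N^2,&b'&=-b^2+(a-b)\,q\,(1-1/N),\\
e'&=2-b^2+q^2-2N(b+q)q,&k'&=a\,(1-1/N)+e/N .
\end{align*}
For fixed $T$ and $N\to\infty$, we get $(a,b,e,k)\to(\tanh\sigma,0,2\sigma,\log\cosh\sigma)$. This proves the second claim.

Now put $\delta=N^{-1/3}$, $b=\delta P$ and $e=Q/\delta$. As long as $(P,Q)$ stays in a fixed bounded set, we have $|a-1|\le e^{-\sigma}+C/N^2$ and, in the time $s=\delta\sigma$,
\[
\dot P=aQ-P^2+O(\delta),\qquad\dot Q=2-2PQ+O(\delta).
\]
Consider the limit system $\dot P=Q-P^2$, $\dot Q=2-2PQ$, started from the origin. Its solution has $Q>0$ and $P>0$ for $s>0$, and it satisfies $\ddot P+4P\dot P+2P^3=2$. The coercive energy $\frac12\dot P^2+\frac12P^4-2P$ has derivative $-4P\dot P^2\le0$. By LaSalle's principle, $(P,Q)\to(1,1)$. This equilibrium is exponentially stable, with eigenvalues $-2\pm\mathrm i\sqrt2$.

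By continuous dependence, for $N$ large the actual solution enters a small neighbourhood of $(1,1)$ at a time $s$ independent of $N$. It stays there afterwards, as a quadratic Lyapunov function for the linearisation shows. Hence $a,b,e$ exist and are bounded for all $\sigma$, and $|k'-1|\le e^{-\sigma}+CN^{-2/3}$. This proves the first claim.
\end{proof}

\end{document}
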